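\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\title{A converse negative imaginary theorem for\\ nonlinear fading-memory controllers}
\author{Claude}
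\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which nonlinear controllers robustly stabilise all strictly proper linear time-invariant (LTI) negative imaginary (NI) plants with static gain at most $\gamma$. The controllers are time-invariant with Lipschitz fading memory, and the closed-loop gain into each compact band of positive frequencies is required to be bounded uniformly over the plants. Such a controller is robustly stabilising if and only if it is strictly NI with respect to some scalar frequency weight and its static gain is less than $1/\gamma$. Finite damped modal models already force this condition. The freedom in the weight is essential: we exhibit a robustly stabilising controller that delivers net work over a cycle, so the usual nonlinear NI property is not necessary. The proof rests on a lossless S-procedure with one constraint at every frequency, valid on the graph of a nonlinear system. For the same controller class, it also shows that the dynamically scaled small-gain and passivity conditions are necessary and sufficient for uniform stability against unstructured LTI uncertainty.
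\end{abstract}

\section{Introduction}

A converse theorem identifies the property that a system must have if it is to tolerate every member of an uncertainty class. When both systems in the loop are linear time-invariant (LTI), such theorems are known for small gain \citep{ZDG}, passivity \citep{CH} and integral quadratic constraints \citep{KK}, and they are proved one frequency at a time. For a linear nominal system and time-varying uncertainty, the main tool is the lossless S-procedure of \citet{MT}; see also \citet{PT} and \citet{KvdS}. For a nonlinear nominal system, necessity results have been obtained by letting the uncertainty be nonlinear and time-varying \citep{Shamma} or a general relation \citep{CL}. These results do not cover a nonlinear system in feedback with LTI uncertainty.

That case arises naturally in negative imaginary (NI) systems theory \citep{LP}. The plant is a flexible structure with colocated force actuators and position sensors. It is linear, but the number, frequencies and damping of its modes are unknown. The controller is the designer's choice and may be nonlinear. Nonlinear extensions of the NI property have been defined through counterclockwise dynamics \citep{Angeli}, dissipativity \citep{GP,SM} and frequency-domain integrals \citep{ZCK}, and they yield sufficient conditions for stability. The last of these papers raises the question of which extension is the natural one.

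\citet{KZL} proved that a stable LTI controller stabilises all NI plants with bounded static gain exactly when it is strictly negative imaginary (SNI) and satisfies complementary gain conditions. Their result justifies NI synthesis among LTI controllers. It leaves open whether a nonlinear controller must be NI and, if not, what it must be.

This paper answers both questions for time-invariant controllers with Lipschitz fading memory. The plants are strictly proper, and stability is required to be uniform over the plants on each compact band of positive frequencies. Theorem~\ref{thm:main} shows that a controller is robustly stabilising if and only if it satisfies a static gain condition and is SNI \emph{with respect to some scalar frequency weight} $w$. The definitions cited above are all based on mechanical power, which corresponds to $w(\omega)=\omega$. The choice of weight makes no difference for an LTI controller. It matters for a nonlinear controller, which moves energy between frequencies, and Theorem~\ref{thm:example} gives a robustly stabilising controller that is not counterclockwise.

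The difficulty lies in necessity. An LTI plant obeys a separate constraint at every frequency, whereas the trajectories of a nonlinear controller cannot be localised in frequency. Adding widely separated trajectories, as in \citet{Shamma} and \citet{MT}, removes their interference only after integration over frequency. This suffices for integral constraints, even countably many \citep{KS}, but not for pointwise ones. We construct superpositions whose interference is small \emph{before} integration. This gives a lossless S-procedure with a continuum of constraints (Theorem~\ref{thm:S}). It uses a single copy of the nonlinear system, in contrast to the replicated loops through which \citet{KhS} obtain exactness of a multiplier test for Lurye systems. Converse small-gain and passivity theorems for nonlinear systems under LTI uncertainty follow as well (Theorem~\ref{thm:sg}).

Section~\ref{sec:prelim} fixes notation and definitions. Section~\ref{sec:direct} proves the direct result, Section~\ref{sec:S} the S-procedure, and Section~\ref{sec:converse} the converse results. Section~\ref{sec:con} concludes.

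\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We write $|\cdot|$ for the Euclidean and spectral norms, and $a_+=\max\{a,0\}$. Signals are real, vector-valued and defined on $\R$. The norm and inner product of $\Ltwo$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $(S_\tau x)(t)=x(t-\tau)$. With
\[
\hat x(\omega)=\pi^{-1/2}\int_{\R}x(t)e^{-j\omega t}\,dt ,
\]
the map $x\mapsto\hat x$ is an isometry of $\Ltwo$ onto the complex square-integrable functions on $(0,\infty)$. An integral written without limits or differential is over $\omega\in(0,\infty)$. A signal is \emph{band-limited} if $\hat x$ vanishes above some frequency. Let $F(s)=s/(s+1)$.

Fix $r\in\{0,1,2\}$, which will be the smoothness of the disturbances, and put
\[
\sigma(\omega)=(1+\omega^2)^r,\qquad \|x\|_\sigma^2=\int\sigma|\hat x|^2,\qquad \W^r=\{x\in\Ltwo:\|x\|_\sigma<\infty\}.
\]

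\subsection{Nonlinear controllers}

We use a Lipschitz form of the fading memory property of \citet{BC}.

\begin{definition}\label{def:F}
A map $C$ from $\Ltwo^n+\mathcal L_\infty^n$ to itself belongs to $\cF$ if $C0=0$, $C$ commutes with all shifts, and there is a finite Borel measure $\mu$ on $[0,\infty)$ such that, for all $y,z$,
\begin{equation}\label{eq:FM}
|(Cy)(t)-(Cz)(t)|^2\le(\mu*|y-z|^2)(t)\quad\text{for almost all }t .
\end{equation}
\end{definition}

The class $\cF$ contains $\RH^{n\times n}$, delays, and static Lipschitz maps vanishing at zero. It is closed under sums and compositions. Each $C\in\cF$ is causal and is Lipschitz on $\Ltwo$ with constant $L=\mu([0,\infty))^{1/2}$. A constant input $a\in\R^n$ produces a constant output $c(a)$, and $c$ is $L$-Lipschitz. The \emph{static gain} of $C$ is
\[
\kappa(C)=\sup_{a\ne0}\frac{a^Tc(a)}{|a|^2}.
\]

\begin{lemma}\label{lem:FM}
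Let $C\in\cF$, $y\in\Ltwo$ and $u=Cy$.
\begin{enumerate}
\item[\rm(a)] $\|Fu\|\le L\|Fy\|$, and $u\in\W^1$ if $y\in\W^1$.
\item[\rm(b)] $\|u-c(y)\|^2\le\int\vartheta|\hat y|^2$, where $\vartheta$ is bounded, depends only on $\mu$, and tends to $0$ as $\omega\to0$.
\item[\rm(c)] For fixed $y_1,\dots,y_N\in\Ltwo$, $\|C(\sum_iS_{t_i}y_i)-\sum_iS_{t_i}Cy_i\|\to0$ as $\min_{i\ne l}|t_i-t_l|\to\infty$.
\item[\rm(d)] If $y$ is supported in $(-T,T)$, then for every $N$,
\[
\Big\|C\Big(\sum_{i=1}^NS_{2iT}y\Big)-\sum_{i=1}^NS_{2iT}(1_{[-T,T)}u)\Big\|^2\le N\int_{|t|\ge T}(\mu*|y|^2)\,dt .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\|u-S_\tau u\|^2\le L^2\|y-S_\tau y\|^2$. Integrating against $e^{-\tau}d\tau$ on $(0,\infty)$ gives the first claim. Dividing by $\tau^2$ and letting $\tau\to0$ gives the second.

(b) For almost all $t$, the inequality $|u(t)-c(a)|^2\le\int|y(t-\tau)-a|^2\mu(d\tau)$ holds for all rational $a$, hence for all $a$. Put $a=y(t)$ and integrate over $t$. The claim follows with $\vartheta(\omega)=\int|1-e^{-j\omega\tau}|^2\mu(d\tau)$.

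(c) Let the $t_i$ be at least $2T$ apart. At times nearest to $t_i$, the squared error is at most $4N\sum_{l\ne i}S_{t_l}(\mu*|y_l|^2)$ by \eqref{eq:FM}. The total is therefore at most $4N\sum_l\int_{|t|\ge T}(\mu*|y_l|^2)\,dt$, which tends to zero.

(d) On $[2iT-T,2iT+T)$, $i\in\mathbb Z$, use \eqref{eq:FM} to compare the input with $S_{2iT}y$ if $1\le i\le N$, and with $0$ otherwise. The shifted copies have disjoint supports, so the squared error there is at most $\sum_{l\neq i,\,1\le l\le N}S_{2lT}(\mu*|y|^2)$. Integrate and sum over $i$.
\end{proof}

\begin{lemma}\label{lem:static}
Let $C\in\cF$ and $\gamma>0$. Then $\kappa(C)<1/\gamma$ if and only if for each real symmetric $M$ with $0\le M\le\gamma I$ there is $\epsilon>0$ such that $|a-Mc(a)|\ge\epsilon|a|$ for all $a$. In that case $\epsilon$ can be chosen independently of $M$.
\end{lemma}

\begin{proof}
Let $|a|=1$. If $a=Mb$ with $0\le M\le\gamma I$, then $1=b^TM^2b\le\gamma a^Tb$. Conversely, if $a^Tb\ge1/\gamma$, then $M=aa^T/(a^Tb)$ is admissible and $a=Mb$. Apply this to the pairs $(a,b)$ in the closure of $\{(v,c(v))/|v|:v\ne0\}$. This set and the set of admissible $M$ are both compact, which gives all the claims.
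\end{proof}

\subsection{Feedback stability}

Let $P$ be a strictly proper real-rational $n\times n$ transfer function and $C\in\cF$. The positive feedback interconnection $[P,C]$ is
\[
y=P(u+d_1)+d_2,\qquad u=Cy .
\]
Throughout, $d=(d_1,d_2)$, and $x=(y,u)$ whenever $u=Cy$. For every locally square-integrable $d$ vanishing on $t<0$ there is a unique solution of the same kind, and it depends causally on $d$. Indeed, $PC$ is a contraction in the norm $\|e^{-\alpha t}y\|$ for large $\alpha$. The loop is \emph{stable} if there is $g$ such that $\|y\|\le g\|d\|$ for all such $d\in\Ltwo$. It is \emph{uniformly stable} over a class $\cP$ if one $g$ serves for all $P\in\cP$.

Uniformity is a standard requirement in converse theorems \citep{KvdS,KK}. For NI plants it must be relaxed, since the margin of an SNI system vanishes as $\omega\to0$ and $\omega\to\infty$.

\begin{definition}\label{def:band}
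$[P,C]$ is \emph{band-uniformly stable} over $\cP$ if it is stable for each $P\in\cP$ and, for each compact interval $\mathcal I\subset(0,\infty)$, there is $g_{\mathcal I}$ such that
\[
\int_{\mathcal I}|\hat x|^2\,d\omega\le g_{\mathcal I}^2\|d\|_\sigma^2
\]
for all $P\in\cP$ and all $d\in\W^r$ vanishing on $t<0$.
\end{definition}

\subsection{Negative imaginary systems}

A proper real-rational $P$ without poles at the origin is NI if it has no poles in $\Re s>0$, satisfies $j(P(j\omega)-P(j\omega)^*)\ge0$ whenever $\omega>0$ and $j\omega$ is not a pole, and each pole $j\omega_0$, $\omega_0>0$, is simple with $\lim_{s\to j\omega_0}(s-j\omega_0)jP(s)\ge0$. It is SNI if it is stable and $j(P(j\omega)-P(j\omega)^*)>0$ for all $\omega>0$. The following facts are contained in \citet[Lemma~1 and Theorem~2]{KZL}; see also \citet{LC}.

\begin{lemma}\label{lem:known}
Let $P$ be strictly proper and NI, without poles at the origin. Then $P(0)=P(0)^T\ge0$. If $K$ is SNI and $K(0)=0$, then $(I-PK)^{-1}P\in\RH$.
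\end{lemma}

\begin{definition}
For $\gamma>0$, the class $\cN_\gamma$ consists of the strictly proper NI systems $P$ without poles at the origin such that $P(0)\le\gamma I$ and $s^rP(s)$ is proper. (The last condition is a restriction only when $r=2$.) The subclass $\cM_\gamma$ consists of the finite damped modal models
\[
P(s)=\sum_i\frac{\psi_i\psi_i^T}{s^2+b_is+k_i},\qquad \psi_i\in\R^n,\quad b_i,k_i>0,\quad P(0)\le\gamma I .
\]
\end{definition}

\begin{definition}[Weighted SNI systems]\label{def:WSNI}
A \emph{weight} is a measurable function $w$ with $0\le w\le\sigma$ that is essentially bounded away from zero on each compact subinterval of $(0,\infty)$. A controller $C\in\cF$ is \emph{weighted SNI} (for the given $r$) if there is a weight $w$ such that
\begin{equation}\label{eq:WSNI}
2\int w\,\Im(\hat u^*\hat y)\ \ge\ \int\frac{w^2}{\sigma}\big(|\hat y|^2+|\hat u|^2\big)
\end{equation}
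for every band-limited $y\in\Ltwo$ and $u=Cy$.
\end{definition}

For $w(\omega)=\omega$, the left-hand side of \eqref{eq:WSNI} is $2\langle\dot u,y\rangle$, twice the counterclockwise supply. The next lemma relates Definition~\ref{def:WSNI} to the familiar notions.

\begin{lemma}\label{lem:relation}
{\rm(a)} A system $C\in\RH^{n\times n}$ is weighted SNI if and only if it is SNI.

{\rm(b)} Let $r\ge1$ and $\epsilon>0$. Suppose that $C_0\in\cF$ satisfies $\langle\frac{d}{dt}C_0z,z\rangle\ge\epsilon\|Fz\|^2$ for all band-limited $z$. If $D$ is scalar and $D,D^{-1}\in\RH$, then $D^{-1}C_0D$ is weighted SNI.
\end{lemma}

\begin{proof}
(a) Here \eqref{eq:WSNI} is equivalent to $j(C-C^*)\ge(w/\sigma)(I+C^*C)$ at almost all $j\omega$. By continuity, a weight with this property exists exactly when $C$ is SNI.

(b) Take $w=\delta\omega|D(j\omega)|^2$ and $z=Dy$. The left-hand side of \eqref{eq:WSNI} is at least $2\delta\epsilon\|Fz\|^2$. By Lemma~\ref{lem:FM}(a), the right-hand side is at most $\delta^2\|D\|_\infty^2(1+L^2)\|Fz\|^2$, where $L$ refers to $C_0$. Choose $\delta>0$ small.
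\end{proof}

\section{A direct negative imaginary result}\label{sec:direct}

\begin{theorem}\label{thm:direct}
Let $C\in\cF$ be weighted SNI with weight $w$, and let $\kappa(C)<1/\gamma$. Then $[P,C]$ is stable for every $P\in\cN_\gamma$, and for $d\in\W^r$ its solution satisfies
\begin{equation}\label{eq:bound}
\int\frac{w^2}{\sigma}|\hat x|^2\le(1+\sqrt2)^2\|d\|_\sigma^2 .
\end{equation}
In particular, $[P,C]$ is band-uniformly stable over $\cN_\gamma$.
\end{theorem}

\begin{proof}
Call a pair of $\Ltwo$ signals $(y,d)$, with no restriction on their supports, an \emph{$\Ltwo$ solution for $P$} if $\hat y=P(j\omega)(\hat u+\hat d_1)+\hat d_2$ almost everywhere, where $u=Cy$. Put $\lambda=w/\sqrt\sigma$ and $q(\hat x)=2\Im(\hat u^*\hat y)$.

\textbf{Step 1:} We show that \eqref{eq:bound} holds for every $\Ltwo$ solution with $P\in\cN_\gamma$ and $y,d\in\W^r$.

Let $y_k$ be the truncation of $y$ to frequencies below $k$. By \eqref{eq:WSNI} and the Cauchy--Schwarz inequality, $\|\lambda\hat x_k\|\le2\|y\|_\sigma$. Since $x_k\to x$ in $\Ltwo$, it follows that $\lambda\hat x_k\to\lambda\hat x$ weakly. Also $\sqrt\sigma\hat y_k\to\sqrt\sigma\hat y$ strongly. Hence \eqref{eq:WSNI} holds for $y$, with both sides finite.

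Since $P$ is NI, $q(\hat x-\hat e)\le0$ for $e=(d_2,-d_1)$. Expanding gives
\begin{equation}\label{eq:expand}
q(\hat x)\le2|\hat x||\hat d|+|\hat d|^2 .
\end{equation}
As $w\le\sigma$, we obtain $\|\lambda\hat x\|^2\le2\|\lambda\hat x\|\|d\|_\sigma+\|d\|_\sigma^2$, which implies \eqref{eq:bound}.

\textbf{Step 2:} Let $\cP\subset\cN_\gamma$, and suppose that there is $b\ge1$ such that every $G\in\cP$ satisfies
\begin{equation}\label{eq:equi}
|G(j\omega)-G(0)|\le b\omega\quad(\omega\le1/b),\qquad |G(j\omega)|\le b\,\omega^{-\max\{r,1\}}\quad(\omega\ge b).
\end{equation}
We show that there is $g$ such that $\|y\|\le g\|d\|$ for all $\Ltwo$ solutions for all $G\in\cP$.

Otherwise there is a sequence of plants and solutions with $\|d\|=o(\|y\|)$; we omit its index. Put $z=y-d_2$ and $f=d_1+Cy-Cz$. Then $\hat z=G(\widehat{Cz}+\hat f)$ and $\|f\|=o(\|y\|)$. Define $\hat d_1'=1_{\omega<b}\hat f$ and $\hat d_2'=1_{\omega\ge b}G\hat f$. Then $(z,d')$ is an $\Ltwo$ solution, and \eqref{eq:equi} gives $z\in\W^r$ and $\|d'\|_\sigma=o(\|y\|)$.

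By Step~1, the energy of $z$ in each compact band is $o(\|y\|^2)$. Its energy above any $\Omega\ge b$ is at most $(b/\Omega)^2\|u+d_1\|^2$. Thus $\int_a^\infty|\hat y|^2d\omega=o(\|y\|^2)$ for every $a>0$. By Lemma~\ref{lem:FM}(a) the same holds with $\hat u$ in the integral, and by Lemma~\ref{lem:FM}(b), $\|u-c(y)\|=o(\|y\|)$. On $(0,a)$ with $a\le1/b$, the function
\[
\hat y-G(0)\hat u=(G-G(0))\hat u+G\hat d_1+\hat d_2
\]
has norm at most $abL\|y\|+o(\|y\|)$. Since $a$ is arbitrary, $\|y-G(0)c(y)\|=o(\|y\|)$. This contradicts Lemma~\ref{lem:static}.

\textbf{Step 3:} We establish stability by the homotopy argument of \citet{MR}. Fix $P\in\cN_\gamma$ and let $P_\delta=(I+\delta FP)^{-1}P$ for $0<\delta\le1$. Since $-\delta FI$ is SNI, $P_\delta$ is stable by Lemma~\ref{lem:known}. If $v=P_\delta(j\omega)f$ and $j\omega$ is not a pole of $P$, then $v=P(f-\delta Fv)$, so
\[
\Im(f^*v)=\Im\big((f-\delta Fv)^*v\big)-\delta\,\Im F(j\omega)\,|v|^2\le0 .
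\]
Hence $P_\delta$ is NI, and $P_\delta(0)=P(0)$. The family $\{\tau P_\delta:0\le\tau\le1,\ 0<\delta\le1\}$ therefore lies in $\cN_\gamma$. It satisfies \eqref{eq:equi}, because $FP$ vanishes at $0$ and at $\infty$. Let $g$ be the constant from Step~2.

If $[\tau P_\delta,C]$ is stable, its gain is at most $g$, and by causality the same bound holds on every finite time interval. The loop $[\tau'P_\delta,C]$ is obtained from it by adding $(\tau'-\tau)P_\delta(u+d_1)$ to $d_2$. It is therefore stable when $|\tau'-\tau|gL\|P_\delta\|_\infty<1$. Starting from $\tau=0$, we reach $\tau=1$ in finitely many steps. Likewise, $[P,C]$ is obtained from $[P_\delta,C]$ by adding $\delta F(y-d_2)$ to $d_1$. Taking $\delta g<1$ shows that $[P,C]$ is stable.

Finally, let $d\in\W^r$. Boundary values of Laplace transforms show that the response of $[P,C]$ is an $\Ltwo$ solution, and $y\in\W^r$ because $s^rP$ is proper. Step~1 gives \eqref{eq:bound}.
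\end{proof}

\section{A frequency-wise lossless S-procedure}\label{sec:S}

Call a set $\cG\subset\Ltwo^p$ \emph{shift-additive} if it is invariant under all shifts and, for all $x_1,\dots,x_N\in\cG$,
\[
\dist\Big(\sum_iS_{t_i}x_i,\ \cG\Big)\to0\quad\text{as}\quad\min_{i\ne l}|t_i-t_l|\to\infty .
\]
Such a set need not be convex or invariant under scaling. By Lemma~\ref{lem:FM}(c), the graph of each $C\in\cF$ is shift-additive.

\begin{theorem}\label{thm:S}
Let $\cG\subset\Ltwo^p$ be shift-additive, and let $\Theta$ and $\Pi$ be bounded measurable Hermitian $p\times p$ matrix functions on $(0,\infty)$. The following are equivalent:
\begin{enumerate}
\item[\rm(i)] $\int\big[\hat x^*\Theta\hat x+(\hat x^*\Pi\hat x)_+\big]\ge0$ for all $x\in\cG$;
\item[\rm(ii)] there is a measurable $m:(0,\infty)\to[0,1]$ such that $\int\hat x^*(\Theta+m\Pi)\hat x\ge0$ for all $x\in\cG$.
\end{enumerate}
\end{theorem}

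Statement (i) says that each signal admits its own multiplier. The theorem says that one multiplier then serves for all signals. In this section we write $q(\xi)=\xi^*\Pi\xi$ and $h(\xi)=\xi^*\Theta\xi+q(\xi)_+$, suppressing $\omega$.

\subsection{Pulse trains}

Large, rationally independent delays act on a Fourier transform like independent random phases. Let $\theta$ range over a torus $\T^\ell=(\R/2\pi\mathbb Z)^\ell$, and let $\E$ denote the average over all torus variables with respect to Haar probability measure. A \emph{character} is a function $e^{j(k\cdot\theta-\omega t)}$ with $k\in\mathbb Z^\ell$ and $t\in\R$. A \emph{train} and a \emph{scalar train} are, respectively, sums
\[
X(\omega,\theta)=\sum_{k\in K}e^{jk\cdot\theta}\hat x_k(\omega)\quad(x_k\in\cG),\qquad
A(\omega,\theta)=\sum_{k\in K}e^{j(k\cdot\theta-\omega t_k)}\quad(t_k\in\R),
\]
over a finite set $K\subset\mathbb Z^\ell$. Each $k$ occurs only once and no amplitudes are allowed, since elements of $\cG$ can be neither overlapped nor scaled. We write $\#A$ for the number of terms of $A$, so that $\E|A|^2=\#A$ for every $\omega$.

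\begin{lemma}\label{lem:lift}
If statement {\rm(i)} of Theorem~\ref{thm:S} holds, then $\int\E\,h(X)\ge0$ for every train $X$.
\end{lemma}

\begin{proof}
Choose $\alpha\in\R^\ell$ with rationally independent entries. The signal $\sum_kS_{-\tau k\cdot\alpha}x_k$ has transform $X(\omega,\tau\omega\alpha)$, and its distance from $\cG$ tends to zero as $\tau\to\infty$. The functional $x\mapsto\int h(\hat x)$ is uniformly continuous on bounded sets. With $G(\omega,\theta)=h(X(\omega,\theta))$, we therefore have $\liminf_{\tau\to\infty}\int G(\omega,\tau\omega\alpha)\ge0$.

The function $G$ is continuous in $\theta$ and dominated by an integrable function of $\omega$. Its Fej\'er means $G_N$ in $\theta$ thus satisfy $\int\sup_\theta|G_N-G|\to0$. By the Riemann--Lebesgue lemma, $\int G_N(\omega,\tau\omega\alpha)\to\int\E\,G$ for each $N$. The claim follows.
\end{proof}

The next lemma constructs a sum with unimodular coefficients whose phase is prescribed modulo $\pi$, outside a set of small measure. That set may carry almost all the energy of the sum.

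\begin{lemma}\label{lem:phase}
Let $\nu$ be a finite, absolutely continuous measure on $(0,\infty)\times\T^\ell$, and let $b(\omega,\theta)$ be a measurable complex function. Let $0<\eta<1$, and let $J$ be an even positive integer. Then there are an integer $\ell'$, a nonempty finite set $K\subset\mathbb Z^{\ell'}\setminus\{0\}$ whose cardinality is divisible by $J$, and characters $\chi_k(\omega,\theta)$, such that
\[
B(\omega,\theta,\phi)=\sum_{k\in K}\chi_k(\omega,\theta)e^{jk\cdot\phi},\qquad\phi\in\T^{\ell'},
\]
satisfies
\begin{equation}\label{eq:good}
|B|\ge1/\eta\quad\text{and}\quad|\Re(b/B)|\le\eta\,|b/B|
\end{equation}
outside a set of $(\nu\times\mathrm{Haar})$-measure at most $\eta$.
\end{lemma}

\begin{proof}
\textbf{Step 1:} We first obtain the phase with repeated characters allowed. Let $\mathcal A$ be the closure, for convergence in $\nu$-measure, of the finite nonnegative combinations of characters. It is closed under sums and products. It contains $-1$, since
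\[
\sum_{0<|l|<N}(1-|l|/N)e^{jl\omega}\to-1\qquad(\omega\notin2\pi\mathbb Z).
\]
Hence $\mathcal A$ is a real vector space. By Riemann sums, it contains the Fourier transforms of real continuous functions of compact support. By density, it contains every complex square-integrable function of $\omega\in(0,\infty)$. Multiplying by $e^{jk\cdot\theta}$ and taking sums and limits shows that $\mathcal A$ contains every measurable function of $(\omega,\theta)$.

Let $\psi=jb/|b|$, with $\psi=1$ where $b=0$. Approximating $\psi$ with positive rational coefficients, we obtain characters $\chi^1,\dots,\chi^R$, not necessarily distinct, and an integer $Z\ge1$ such that
\begin{equation}\label{eq:cluster}
\Big|Z^{-1}\sum_{a=1}^R\chi^a-\psi\Big|\le\eta/4
\end{equation}
outside a set of $\nu$-measure at most $\eta/2$.

\textbf{Step 2:} For any $\epsilon>0$, we construct trigonometric polynomials $H_1,\dots,H_R$ with coefficients in $\{0,1\}$ and pairwise disjoint spectra, and a \emph{real} function $H$, such that
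\begin{equation}\label{eq:H}
|H|\ge1/\epsilon,\qquad|H_a-H|\le\epsilon|H|\quad(a=1,\dots,R)
\end{equation}
with probability at least $1-\epsilon$. For a scalar angle $\varphi$, let
\[
p_\pm(\varphi)=\pm1+2\cos\varphi\pm2\cos3\varphi+2\cos4\varphi .
\]
With $z=e^{j\varphi}$,
\[
z^4p_-=\frac{z^{10}+z^5+1}{z^2+z+1},\qquad z^4p_+=z^8+z^7+z^5+z^4+z^3+z+1 .
\]
Both are monic polynomials. All zeros of the first are roots of unity. The second equals $-1$ at $z=-1$, so it has a real zero below $-1$. Jensen's formula gives $\E\log|p_-|=0<\E\log|p_+|$.

Let $U_\pm=\prod_{i=1}^lp_\pm(\varphi_i)$, in $l$ independent angles. By the law of large numbers, $|U_+|\to\infty$ and $U_-/U_+\to0$ in probability as $l\to\infty$. The polynomials $U_+$ and $U_-$ have the same spectrum, with coefficients $1$ and $\pm1$ respectively. Hence $G_\pm=(U_+\pm U_-)/2$ have coefficients in $\{0,1\}$ and disjoint spectra, while $2G_\pm/U_+\to1$ in probability.

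Take $R$ copies of this construction in separate variables, marked by superscripts. In one further variable let $p_0=\sum_{0<|k|\le J/2}e^{jk\varphi_0}$, which is real and nonzero almost everywhere. Put
\[
H_a=p_0\,G_-^{(a)}\prod_{a'\ne a}G_+^{(a')},\qquad H=p_0\prod_{a'=1}^R\big(U_+^{(a')}/2\big).
\]
For large $l$ these satisfy \eqref{eq:H}. The spectra of the $H_a$ are pairwise disjoint. Because of the factor $p_0$, each omits $0$ and has cardinality divisible by $J$.

\textbf{Step 3:} The function $B=\sum_a\chi^aH_a$ has the required form. Choose $\epsilon$ so that $R\epsilon\le\eta/4$ and $\epsilon$ times the total mass of $\nu$ is at most $\eta/2$. Where \eqref{eq:cluster} and \eqref{eq:H} hold, $B=ZH(\psi+e)$ with $|e|\le\eta/2$. Thus $|B|\ge Z|H|/2\ge1/\eta$. Since $H$ is real and $\Re(b\bar\psi)=0$, we also have $|\Re(b\bar B)|\le|b|Z|H|\eta/2\le\eta|b||B|$. This is \eqref{eq:good}.
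\end{proof}

\subsection{Proof of Theorem~\ref{thm:S}}

Statement (ii) implies (i) because $mq\le q_+$. Assume (i), and scale $\Theta$ and $\Pi$ together so that $|\Pi|\le1$. The main task is to prove that
\begin{equation}\label{eq:convex}
\int\Big[\sum_{a=1}^Q\hat x_a^*\Theta\hat x_a+\Big(\sum_{a=1}^Qq(\hat x_a)\Big)_+\Big]\ge0
\qquad\text{for all }x_1,\dots,x_Q\in\cG .
\end{equation}
We add the signals in small portions. Each portion is given the phase at which it does not interfere with the sum built so far. Put $\Lambda=\sum_a\|x_a\|^2$. Fix an even $J$ and $0<\eta\le J^{-1/2}$, and let $v_1,\dots,v_{QJ}$ list each $\hat x_a$ exactly $J$ times.

\textbf{Step 1:} We construct trains $X_i$ and scalar trains $A_i$, starting from $X_0=0$ and $A_0=1$. Write $V_i=X_i/A_i$. For each $\omega$, $A_i$ is a nonzero trigonometric polynomial, so $V_i$ is defined almost everywhere.

Suppose that $X_{i-1}$ and $A_{i-1}$ are given, with torus variable $\theta$. Apply Lemma~\ref{lem:phase} with
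\[
b=V_{i-1}^*\Pi v_i,\qquad d\nu=\big(|V_{i-1}|^2+|v_i|^2\big)\frac{|A_{i-1}|^2}{\#A_{i-1}}\,d\omega\,d\theta ,
\]
where $d\theta$ is Haar probability measure. The measure $\nu$ is finite because $\int\E|X_{i-1}|^2<\infty$. Let the resulting $B$ have $N$ terms. Take $N/J$ separate new variables $\phi_l$, put $B_l=B(\omega,\theta,\phi_l)$, and define
\[
A_i=A_{i-1}\prod_{l=1}^{N/J}B_l,\qquad
X_i=X_{i-1}\prod_{l=1}^{N/J}B_l+A_{i-1}v_i\sum_{l=1}^{N/J}\ \prod_{l'\ne l}B_{l'} .
\]
Expand these expressions in the new variables. Since $0\notin K$, the frequencies in the first term of $X_i$ have no zero block, while those in the $l$th summand of the second term are zero in exactly the $l$th block. Hence no frequency occurs twice. Each coefficient is a character times one of the trains $X_{i-1}$ and $A_{i-1}v_i$, and so is a train in $\theta$. It follows that $X_i$ is a train. Similarly, $A_i$ is a scalar train with $\#A_i=N^{N/J}\#A_{i-1}$. Moreover,
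\begin{equation}\label{eq:walk}
V_i=V_{i-1}+\zeta_iv_i,\qquad\zeta_i=\sum_{l=1}^{N/J}\frac1{B_l}.
\end{equation}

\textbf{Step 2:} We change the probability measure. For fixed $\omega$, give the variables of stage $i$ the density $|A_i|^2/\#A_i$. These densities are consistent from stage to stage, since $|B|^2$ has $\phi$-average $N$. Denote the resulting expectation by $\tE$, and by $\tE_i$ its conditional version given the variables of stage $i-1$. Under $\tE_i$ the $\phi_l$ are independent, each with density $|B|^2/N$.

Let $\beta(\omega,\theta)$ be the Haar measure of the set of $\phi$ on which \eqref{eq:good} fails, so that $\int\beta\,d\nu\le\eta$. Let $\mathcal E_l$ be the event that $\phi_l$ lies in this set. Since $B$ has $\phi$-average zero,
\begin{equation}\label{eq:moments}
\tE_i\frac1{B_l}=0,\qquad\tE_i\frac1{|B_l|^2}=\frac1N,\qquad\tE_i\frac{1_{\mathcal E_l}}{|B_l|^2}=\frac\beta N .
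\end{equation}
In the last identity the density cancels. This is why the energy of $B$ on the exceptional set does no harm.

By \eqref{eq:moments}, $\tE_i\zeta_i=0$ and $\tE_i|\zeta_i|^2=1/J$. Therefore $\tE\,V_iV_i^*=J^{-1}\sum_{i'\le i}v_{i'}v_{i'}^*$. In particular, each measure $\nu$ in Step~1 has mass at most $2\Lambda$, and $V=V_{QJ}$ satisfies
\begin{equation}\label{eq:cov}
\tE\,VV^*=\sum_a\hat x_a\hat x_a^* .
\end{equation}

\textbf{Step 3:} We show that $q(V)$ is close to $\sum_aq(\hat x_a)$. By \eqref{eq:walk},
\[
q(V_i)-q(V_{i-1})=2\Re(b\zeta_i)+|\zeta_i|^2q(v_i).
\]
Independence, \eqref{eq:good} and \eqref{eq:moments} give $\tE_i(\Re(b\zeta_i))^2\le|b|^2(\eta^2+\beta)/J$. Hence
\begin{equation}\label{eq:cross}
\tE_i|2\Re(b\zeta_i)|\le\big(|V_{i-1}|^2+|v_i|^2\big)\big(\eta+\sqrt\beta\big).
\end{equation}

Next, split each $1/B_l$ into its parts off and on $\mathcal E_l$, and subtract from each part its conditional mean. Summing over $l$ gives $\zeta_i=\zeta'+\zeta''$, with $\tE_i|\zeta'|^2\le1/J$ and $\tE_i|\zeta''|^2\le\beta/J$. The summands of $\zeta'$ are independent, centred and bounded by $2\eta$, so
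\[
\tE_i|\zeta'|^4\le4\eta^2/J+3/J^2\le7/J^2 .
\]
Put $\xi_i=|\zeta'|^2-\tE_i|\zeta'|^2$. Then $\tE_i\xi_i=0$ and $\tE_i\xi_i^2\le7/J^2$. The variable $|\zeta_i|^2-1/J-\xi_i$ is the centred version of $|\zeta_i|^2-|\zeta'|^2$. Therefore
\begin{equation}\label{eq:mod}
\tE_i\big||\zeta_i|^2-1/J-\xi_i\big|\le2\,\tE_i\big[|\zeta''|(|\zeta_i|+|\zeta'|)\big]\le4\sqrt\beta .
\end{equation}
Combining \eqref{eq:cross} and \eqref{eq:mod}, we obtain $q(V_i)-q(V_{i-1})=(1/J+\xi_i)q(v_i)+\Delta_i$, where
\[
\int\tE|\Delta_i|\le\int\big(\eta+5\sqrt\beta\big)\,d\nu\le2\eta\Lambda+5\sqrt{2\eta\Lambda}.
\]
The $\xi_i$ are martingale differences, and $q(v_i)$ depends only on $\omega$. By orthogonality,
\[
\tE\Big|\sum_i\xi_iq(v_i)\Big|\le\Big(\frac7J\sum_aq(\hat x_a)^2\Big)^{1/2}\le\sqrt{7/J}\,\sum_a|\hat x_a|^2 .
\]
Summing over $i$ yields
\begin{equation}\label{eq:conc}
\int\tE\Big|q(V)-\sum_aq(\hat x_a)\Big|\le\sqrt{7/J}\,\Lambda+QJ\big(2\eta\Lambda+5\sqrt{2\eta\Lambda}\big).
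\end{equation}

Now $h(X_{QJ})=|A_{QJ}|^2h(V)$, so Lemma~\ref{lem:lift} gives $\int\tE\,h(V)\ge0$. By \eqref{eq:cov} and \eqref{eq:conc}, the left-hand side of \eqref{eq:convex} is at least minus the right-hand side of \eqref{eq:conc}. Letting $\eta\to0$ and then $J\to\infty$ proves \eqref{eq:convex}.

\textbf{Step 4:} We conclude by separation. The set $\mathcal U$ of measurable $m$ with $0\le m\le1$ is convex and weak-$*$ compact in $\mathcal L_\infty$. The function $\Psi(m,x)=\int\hat x^*(\Theta+m\Pi)\hat x$ is affine and weak-$*$ continuous in $m$.

Let $x_1,\dots,x_Q\in\cG$, and suppose that the compact convex set $\{(\Psi(m,x_a))_a:m\in\mathcal U\}$ misses the nonnegative orthant of $\R^Q$. Then there are $n_a\ge0$ with $\max_{m\in\mathcal U}\sum_an_a\Psi(m,x_a)<0$. After perturbing and scaling, the $n_a$ are positive integers. But this maximum is the left-hand side of \eqref{eq:convex} for the list in which $x_a$ occurs $n_a$ times, a contradiction.

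The closed sets $\{m\in\mathcal U:\Psi(m,x)\ge0\}$, $x\in\cG$, thus have the finite intersection property. Any common point satisfies (ii). \qed

\section{Converse results}\label{sec:converse}

\subsection{From LTI plants to a frequency weight}

Let $q(\xi)=\xi^*\Pi\xi$ for $\xi=(y,u)\in\mathbb C^{2n}$, where $\Pi$ is now a constant Hermitian matrix with $\Pi^2=I$. We assume that $q(0,u)\le0$ for all $u$, with equality if $r>0$. Put
\[
\cK=\{\xi:q(\xi)\le0\},\qquad\Gamma_P(\omega)=\{(P(j\omega)f,f):f\in\mathbb C^n\}.
\]
Let $\cP$ be a class of stable, strictly proper plants with $s^rP$ proper. We say that $\cP$ \emph{interpolates} $\cK$ if, for all $\Omega,\eta>0$, all finitely many distinct $\omega_k\in(0,\Omega)$ and all $\xi_k\in\cK$, some $P\in\cP$ satisfies
\begin{equation}\label{eq:interp}
\dist(\xi_k,\Gamma_P(\omega_k))\le\eta\ \text{ for all }k,\qquad\sup_{\omega\ge\Omega}\sigma(\omega)|P(j\omega)|^2\le\eta .
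\end{equation}

Part (a) below is a multi-frequency version of the lightly damped second-order construction of \citet{KZL}, with real mode shapes.

\begin{lemma}\label{lem:interp}
{\rm(a)} The class $\cM_\gamma$ interpolates $\cK$ for $q=2\Im(u^*y)$.

{\rm(b)} For $r=0$, the stable strictly proper positive real plants interpolate $\cK$ for $q=-2\Re(u^*y)$.

{\rm(c)} For $r=0$, the stable strictly proper plants with $\|P\|_\infty\le1$ interpolate $\cK$ for $q=|y|^2-|u|^2$.
\end{lemma}

\begin{proof}
It suffices to treat points $\xi_k=(y,u)$ in a dense subset of $\cK$.

(a) Assume that $\varsigma=-\Im(u^*y)/|u|^2>0$ and, if $n\ge2$, that $U=[\Re u\ \ \Im u]$ has rank two. Let $y'=y+j\varsigma u$, so that $u^*y'$ is real. There is a real symmetric $R$ with $Ru=y'$. For $n=1$, take $R=y'/u$. For $n\ge2$, put $Y=[\Re y'\ \ \Im y']$ and $U^\dagger=(U^TU)^{-1}U^T$. Then $U^TY$ is symmetric, and we take $R=YU^\dagger+(YU^\dagger)^T-(U^\dagger)^TU^TYU^\dagger$.

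Thus $y=Z_ku$ with $Z_k=R-j\varsigma I=\sum_iz_i\psi_i\psi_i^T$, where the $\psi_i$ are real and $\Im z_i<0$. Write $1/z_i=\alpha_i+j\beta_i$, so that $\beta_i>0$. For small $\epsilon>0$,
\[
\sum_i\frac{\epsilon\,\psi_i\psi_i^T}{s^2+\epsilon(\beta_i/\omega_k)s+\omega_k^2+\epsilon\alpha_i}
\]
is a damped modal model equal to $Z_k$ at $s=j\omega_k$. It is $O(\epsilon)$ at $s=0$ and at the other interpolation frequencies, and $O(\epsilon/\omega^2)$ uniformly on $\omega\ge\Omega$. Sum over $k$ and take $\epsilon$ small.

(b) Apply (a), with $r=1$, to the points $(y/(j\omega_k),u)$, and multiply the resulting plant by $s$.

(c) Assume $|y|<|u|$, put $Z_k=yu^*/|u|^2$, and let
\[
P(s)=\sum_k\frac{\epsilon\,(s\Re Z_k-\omega_k\Im Z_k)}{s^2+\epsilon s+\omega_k^2},
\]
with entrywise real and imaginary parts. The $k$th term equals $Z_k$ at $j\omega_k$. Its norm at $j\omega$ is at most $|\Re Z_k+j(\omega_k/\omega)\Im Z_k|$, which is bounded by a constant less than $1$ near $\omega_k$. Outside any neighbourhood of $\omega_k$, the term tends to zero uniformly as $\epsilon\to0$. Hence $\|P\|_\infty<1$ and \eqref{eq:interp} holds for small $\epsilon$.
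\end{proof}

\begin{proposition}\label{prop:weight}
Let $C\in\cF$, let $\cP$ interpolate $\cK$, and let $\rho:[0,\infty)\to[0,1]$ be continuous. Suppose that, for every $P\in\cP$, the loop $[P,C]$ is stable and $\int\rho|\hat x|^2\le\|d\|_\sigma^2$ for all $d\in\W^r$ vanishing on $t<0$. Then there is a measurable $w$ with $\rho/(3+6L)\le w\le\sigma/3$ almost everywhere such that, for all band-limited $y$,
\begin{equation}\label{eq:weight}
\int w\,q(\hat x)\ge\int\Big(\frac{w^2}\sigma+\frac\rho3\Big)|\hat x|^2 .
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1:} We rewrite the hypothesis as an inequality on the graph of $C$. If $y,d_1\in\W^r$ vanish on $t<0$, then $y$ is the closed-loop response to $d_1$ and $d_2=y-P(u+d_1)\in\W^r$. Hence
\[
\int\rho|\hat x|^2\le\|d_1\|_\sigma^2+\|y-P(u+d_1)\|_\sigma^2 .
\]
Since $P$ is bounded from $\Ltwo$ to $\W^r$, shift invariance and density extend this to all $y,d_1\in\W^r$.

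Fix $\Omega>0$. Choose $\hat d_1$ to minimise the integrand on the right for $\omega<\Omega$, and let $\hat d_1=0$ otherwise. Whenever $P$ satisfies the second condition in \eqref{eq:interp}, we obtain
\begin{equation}\label{eq:hP}
\int h_P(\omega,\hat x)\ge-2\eta L^2\|y\|^2,\qquad
h_P(\omega,\xi)=\begin{cases}\sigma\dist(\xi,\Gamma_P(\omega))^2-\rho|\xi|^2,&\omega<\Omega,\\ 2\sigma|\xi_y|^2,&\omega\ge\Omega.\end{cases}
\end{equation}
Here $\xi_y$ denotes the first $n$ components of $\xi$.

\textbf{Step 2:} Define $h_\cK$ in the same way, with $\cK$ in place of $\Gamma_P(\omega)$. We show that
\begin{equation}\label{eq:hK}
\int h_\cK(\omega,\hat x)\ge0\qquad\text{for all }y\in\W^r .
\end{equation}
The idea is to repeat $y$ periodically, so that the plant has to be prescribed at only finitely many frequencies.

By continuity, we may assume that $y$ is smooth with compact support. Let $0<\epsilon<1$. Choose a smooth compactly supported $z$ with $\|u-z\|\le\epsilon$, and put $x'=(y,z)$. Let $T$ be such that $\Omega T/\pi$ is not an integer, $x'$ is supported in $(-T,T)$, and the integral in Lemma~\ref{lem:FM}(d) is at most $\epsilon^2$. Writing $y^N=\sum_{i=1}^NS_{2iT}y$, and $z^N$ likewise, we have $\|Cy^N-z^N\|\le2\epsilon\sqrt N$ for every $N$.

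Apply \eqref{eq:hP} to $y^N$ and replace $Cy^N$ by $z^N$. The replacement affects only $\omega<\Omega$, where $h_P$ is a Hermitian form of norm at most $\sigma(\Omega)$. Dividing by $N$ gives
\[
\int\Phi_N(2T\omega)\,h_P(\omega,\hat x')\ge-c_1\epsilon-2\eta L^2\|y\|^2 ,
\]
where $\Phi_N(\varphi)=N^{-1}|\sum_{i=1}^Ne^{-ji\varphi}|^2$ is the Fej\'er kernel and $c_1$ depends only on $\Omega$ and $\|x\|$. Let $\omega_k=k\pi/T$. The function $h_P(\omega,\hat x'(\omega))$ is bounded, rapidly decreasing, and continuous at each $\omega_k$, $k\geq 0$. As $N\to\infty$, the left-hand side therefore tends to
\[
\frac\pi T\Big[\tfrac12h_P(0,\hat x'(0))+\sum_{k\ge1}h_P(\omega_k,\hat x'(\omega_k))\Big].
\]
For $0<\omega_k<\Omega$, let $\xi_k$ be a point of $\cK$ nearest to $\hat x'(\omega_k)$. Choose $P$ according to \eqref{eq:interp} and let $\eta\to0$. Then
\[
\frac\pi T\Big[\tfrac12|\hat x'(0)|^2+\sum_{k\ge1}h_\cK(\omega_k,\hat x'(\omega_k))\Big]\ge-c_1\epsilon .
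\]
As $T\to\infty$, these Riemann sums tend to $\int h_\cK(\omega,\hat x')$. Letting $\epsilon\to0$ proves \eqref{eq:hK}.

\textbf{Step 3:} We apply Theorem~\ref{thm:S}. If $\xi_+$ and $\xi_-$ are the components of $\xi$ in the eigenspaces of $\Pi$ for $1$ and $-1$, then $\dist(\xi,\cK)^2=\frac12(|\xi_+|-|\xi_-|)_+^2\le\frac12q(\xi)_+$. Hence $\dist(\xi,\cK)^2\le2|e|^2+q(\xi-e)_+$ for every vector $e$. By \eqref{eq:hK},
\[
\int_0^\Omega\big[2\sigma|\hat e|^2-\rho|\hat x|^2+\sigma\,q(\hat x-\hat e)_+\big]\,d\omega\ge0
\]
on the set of all $(y,Cy,e)$ with $y\in\Ltwo^n$, $\hat y=0$ above $\Omega$, and $e\in\Ltwo^{2n}$. This set is shift-additive by Lemma~\ref{lem:FM}(c). By Theorem~\ref{thm:S}, the inequality remains true with $q(\hat x-\hat e)_+$ replaced by $m\,q(\hat x-\hat e)$, for a single function $m=m_\Omega$ with values in $[0,1]$.

Choose $\hat e=(m/3)\Pi\hat x$. Then
\[
2|\hat e|^2+m\,q(\hat x-\hat e)=\Big(m+\frac{m^3}9\Big)q(\hat x)-\frac{4m^2}9|\hat x|^2\le m\,q(\hat x)-\frac{m^2}3|\hat x|^2 .
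\]
Setting $m_\Omega=0$ above $\Omega$, we conclude that
\[
\int\sigma m_\Omega\,q(\hat x)\ge\int_0^\Omega\Big(\frac{\sigma m_\Omega^2}3+\rho\Big)|\hat x|^2\,d\omega .
\]
Let $m_\infty$ be a weak-$*$ limit of $m_\Omega$ along a sequence $\Omega\to\infty$. For a fixed band-limited $y$, the function $\sigma q(\hat x)$ is integrable by our assumption on $q(0,u)$, so the left-hand side converges. The right-hand side, restricted to any fixed bounded interval, is weak-$*$ lower semicontinuous. Passing to the limit and then enlarging the interval gives \eqref{eq:weight} with $w=\sigma m_\infty/3$.

Finally, we bound $w$ from below. Note that $q(y,u)\le|y|^2+2|y||u|$. Suppose that $w\le w_0$ and $\rho\ge\rho_0$ on a bounded set of positive measure, and take $\hat y\ne0$ supported in that set. Then \eqref{eq:weight} gives $\rho_0\|y\|^2/3\le w_0(1+2L)\|y\|^2$. Hence $w\ge\rho/(3+6L)$ almost everywhere.
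\end{proof}

\subsection{Negative imaginary uncertainty}

The following is the main result.

\begin{theorem}\label{thm:main}
Let $C\in\cF$, $\gamma>0$ and $r\in\{0,1,2\}$. The following are equivalent:
\begin{enumerate}
\item[\rm(i)] $[P,C]$ is band-uniformly stable over the NI class $\cN_\gamma$;
\item[\rm(ii)] $[P,C]$ is band-uniformly stable over the damped modal models $\cM_\gamma$;
\item[\rm(iii)] $C$ is weighted SNI and $\kappa(C)<1/\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (iii) implies (i) by Theorem~\ref{thm:direct}, and (i) implies (ii) since $\cM_\gamma\subset\cN_\gamma$. Assume (ii).

\textbf{Step 1:} We show that $C$ is weighted SNI. Let $g_k\ge1$ be a bound in Definition~\ref{def:band} for the interval $[1/k,k]$. Choose a continuous $\rho\ge0$ on $[0,\infty)$, positive on $(0,\infty)$, with $\rho\le\sum_{k\ge2}2^{-k}g_k^{-2}1_{[1/k,k]}$. Then $\int\rho|\hat x|^2\le\|d\|_\sigma^2$ for all $P\in\cM_\gamma$. Lemma~\ref{lem:interp}(a) and Proposition~\ref{prop:weight} provide a weight satisfying \eqref{eq:WSNI}.

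\textbf{Step 2:} We show that $\kappa(C)<1/\gamma$. Let $0\le M\le\gamma I$ and $P=M/(s+1)^2\in\cM_\gamma$, and let $g$ bound the gain of $[P,C]$. For $a\in\R^n$, the signal $y=a1_{[0,T]}$ is the response to $d_1=0$ and $d_2=y-PCy$. As $T\to\infty$, its normalised spectrum concentrates at $\omega=0$. By Lemma~\ref{lem:FM}(b),
\[
\|d_2\|=\sqrt T\,|a-Mc(a)|+o(\sqrt T).
\]
Hence $|a|\le g|a-Mc(a)|$, and Lemma~\ref{lem:static} completes the proof.
\end{proof}

For $C\in\RH^{n\times n}$, Lemma~\ref{lem:relation}(a) turns (iii) into the statement that $C$ is SNI and $C(0)<\gamma^{-1}I$. This is the condition of \citet[Theorem~6]{KZL}, with the strict inequality moved from the plant to the controller.

For nonlinear controllers, the weight in (iii) cannot be fixed to the one given by mechanical power.

\begin{theorem}\label{thm:example}
Let $n=1$, $r\in\{1,2\}$ and $0<\gamma<1/9$. Define $C=D^{-1}C_0D$, where
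\[
C_0z=4\min\{z^2,4\}+\frac1{s+1}z,\qquad D(s)=\frac{s+2}{s+1}.
\]
Then $[P,C]$ is band-uniformly stable over $\cN_\gamma$. However, there is a smooth bounded input $y$, vanishing on $t<0$, such that $u=Cy$ satisfies
\[
\lim_{T\to\infty}\frac1T\int_0^Ty\,\dot u\,dt=-\frac1{10}.
\]
Thus $C$ is not counterclockwise, and it has no nonnegative storage function for the supply rate $y\dot u$.
\end{theorem}

\begin{proof}
Put $f(a)=4\min\{a^2,4\}$. For band-limited $z$, we have $\langle\frac d{dt}f(z),z\rangle=-\langle f(z),\dot z\rangle=0$. Hence $\langle\frac d{dt}C_0z,z\rangle=\langle Fz,z\rangle=\|Fz\|^2$, and $C$ is weighted SNI by Lemma~\ref{lem:relation}(b). Also $\kappa(C)=1+\sup_{a\ne0}f(a)/a=9$. Theorem~\ref{thm:main} gives the first claim.

Let $z$ be smooth, zero for $t\le0$, and equal to $\cos t+\sin2t$ for $t\ge1$. Let $y=D^{-1}z$. For $t\ge1$,
\[
f(z)=4z^2=4+4\sin t+2\cos2t+4\sin3t-2\cos4t ,
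\]
and all transients decay exponentially. The first and second harmonics contribute $2+\frac14$ and $-2+\frac25$ to the mean of $z\frac d{dt}C_0z$. In the mean of $y\dot u$, these contributions are multiplied by $|D(j)|^{-2}=\frac25$ and $|D(2j)|^{-2}=\frac58$. The result is $\frac9{10}-1=-\frac1{10}$.
\end{proof}

In this example the controller absorbs energy at frequency $1$ and returns more at frequency $2$. An LTI structure cannot convert that energy back to the first frequency.

\subsection{Norm-bounded and passive uncertainty}

Proposition~\ref{prop:weight} also settles the corresponding questions for the two classical uncertainty classes. A \emph{scaling} is a scalar transfer function $D$, real on the positive real axis but not necessarily rational, with $D,D^{-1}\in\mathcal H_\infty$.

\begin{theorem}\label{thm:sg}
Let $C\in\cF$.
\begin{enumerate}
\item[\rm(a)] $[P,C]$ is uniformly stable over all strictly proper $P\in\RH^{n\times n}$ with $\|P\|_\infty\le1$ if and only if there are a scaling $D$ and $k<1$ such that $\|DCy\|\le k\|Dy\|$ for all $y\in\Ltwo$.
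\item[\rm(b)] $[P,-C]$ is uniformly stable over all strictly proper positive real $P\in\RH^{n\times n}$ if and only if there are a scaling $D$ and $\epsilon>0$ such that $\langle DCy,Dy\rangle\ge\epsilon\|y\|^2$ for all $y\in\Ltwo$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $r=0$. In (a), let $u=Cy$ and take $q$ from Lemma~\ref{lem:interp}(c). In (b), let $u=-Cy$ and take $q$ from Lemma~\ref{lem:interp}(b). In both cases the stated condition is equivalent to the existence of a scaling $D$ and $\epsilon'>0$ with
\begin{equation}\label{eq:scaled}
\int|D(j\omega)|^2q(\hat x)\ge\epsilon'\|y\|^2\qquad\text{for all }y\in\Ltwo .
\end{equation}

(Sufficiency) By \eqref{eq:expand}, which holds for these forms too, every $\Ltwo$ solution satisfies $\epsilon'\|y\|^2\le\|D\|_\infty^2(2\|x\|\|d\|+\|d\|^2)$. Since $\|x\|\le(1+L)\|y\|$, this gives a gain bound independent of $P$. Stability follows along the homotopy $\tau P$, as in Step~3 of the proof of Theorem~\ref{thm:direct}.

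(Necessity) Proposition~\ref{prop:weight} applies with a constant $\rho>0$. It gives a function $w$ bounded above and away from zero, and \eqref{eq:weight} extends to all $y\in\Ltwo$ by continuity. The outer function with $|D(\pm j\omega)|^2=w(\omega)$ and $D(1)>0$ is a scaling satisfying \eqref{eq:scaled}.
\end{proof}

\section{Conclusions}\label{sec:con}

For time-invariant controllers with Lipschitz fading memory, band-uniform stabilisation of the NI plants in $\cN_\gamma$ is equivalent to a frequency-weighted SNI inequality together with a static gain condition. Finite damped modal models are enough to force both. The counterclockwise property corresponds to one choice of weight and is not necessary, so the weight is a real design freedom for nonlinear controllers. Within this setting, no stability test can certify a controller that a scalar weight and the static condition fail to certify.

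Some questions remain. Necessity uses uniformity over the plants, and we do not know whether stability with each rational plant separately already forces a weight. The weights obtained are only shown to be measurable. Controllers that violate \eqref{eq:FM}, such as those with hysteresis or state resets, are not covered.

\end{document}
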